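# FraMIIRL: Minimax-Optimal Multiple-Intent Inverse Reinforcement Learning without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Multiple-Intent Inverse Reinforcement Learning (MI-IRL) usually assume that the intents are separated, so that the demonstrations can be clustered. We show that a good reward ensemble can be learned even when they cannot.

Suppose that $K$ arbitrary experts with linear rewards give unlabelled demonstrations of length $L$, in a known environment whose optimal value functions have span at most $D$. We prove that the minimax Generalized Expected Value Difference, in excess of the experts' own regret, is $\Theta(\sqrt{D\log K/L})$. The rate is independent of the numbers of states and features. It requires no separation, mixing or identifiability, and polynomially many demonstrations suffice.

For the older per-trajectory metric, the minimax rate is instead $\Theta((D\log K/L)^{1/3})$. For every fixed $q$, a convex relaxation of hard EM achieves this bound in polynomial time with $qK^{1/q}$ in place of $\log K$. We also prove that efficient statistical query algorithms cannot avoid a power of $K$.

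## 1 Introduction

Inverse Reinforcement Learning (IRL) explains observed behaviour by a reward function. When the data pool several unlabelled intents, one needs an ensemble of rewards, usually fitted by Expectation Maximization (EM) [3]. Snoswell, Singh and Ye [20] proposed LiMIIRL, which starts EM from a clustering in feature space. They also introduced the Generalized Expected Value Difference (GEVD), the regret of the best weighted matching between the true and learned ensembles. Their theorem assumes separated intents and bounds the movement of the responsibilities in one EM step. It does not bound the GEVD. This leaves the underlying question open: *how good a reward ensemble can be learned from unlabelled demonstrations?*

Likelihood does not answer it. Suppose an agent chooses one of two states and may then stay or switch, and expert $k$ is paid for staying in state $k$. A single reward that pays for staying in either state, with ties broken uniformly, reproduces an equal mixture of the experts exactly. Yet it loses half the value for each of them. Recovering the mixture does not answer the question either, because different ensembles can generate identical data.

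We determine the answer up to constants. Let $\kappa=D\ln K/L$, where $D$ bounds the span of the optimal values. For example, $D$ can be three times the diameter of the environment.

- **GEVD.** The best possible excess over the experts' regret is of order $\sqrt\kappa$ (Theorems 1 and 3). Our Fragment-based MI-IRL (FraMIIRL) construction converts any accurate behaviour model into an ensemble of this quality.
- **Per-trajectory regret.** If each demonstration must receive a reward that suits its own author, the best possible excess is of order $\kappa^{1/3}$ (Theorems 2 and 3).
- **Computation.** A convex program needs no warm start and has vanishing excess once $L\gg DqK^{1/q}$, in polynomial time for fixed $q$ (Theorem 2). Statistical query algorithms face the same trade-off in $K$ (Theorem 4).

Section 2 fixes the setting. Sections 3 and 4 give the algorithms, and Section 5 gives the lower bounds. Section 6 discusses earlier work. All proofs are in the appendices.

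## 2 Background

The environment is a known finite Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$, initial distribution $p_0$ and discount $\gamma<1$. The transition features $\phi(s,a,s')$ span $\mathbb R^d$. Rewards are linear, with parameters in
$$\Theta=\{\theta:\ |\theta\cdot\phi|\le1\text{ on every transition}\}.$$
One-hot features give all rewards bounded by 1.

Policies may depend on the history $\mathcal F_t=\sigma(s_1,a_1,\dots,s_t)$. Fix a temperature $\alpha\ge0$ with $\alpha\ln|\mathcal A|\le1$. Under a policy $\pi$, write
$$\phi_t=\phi(s_t,a_t,s_{t+1}),\qquad b_t=\alpha H(\pi(\cdot\mid\mathcal F_t)),\qquad z_t=(\phi_t,b_t),$$
where $H$ is entropy. For $z=(x,b)$, put $\langle\theta,z\rangle=\theta\cdot x+b$. The case $\alpha=0$ is ordinary IRL, and $\alpha>0$ is maximum causal entropy (MaxEnt) IRL [25].

Let $V_\theta$ be the optimal discounted value function for the payoffs $\langle\theta,z_t\rangle$. Let $\pi_\theta$ be an optimal policy, chosen by a fixed rule. Define
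$$z(\theta)=(\mu(\theta),b(\theta))=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t\ge1}\gamma^{t-1}z_t,\qquad J(\theta)=\langle\theta,z(\theta)\rangle .$$

There are $K\ge2$ experts, with weights $\rho_k$, rewards $\theta_k\in\Theta$ and **arbitrary** policies $\pi_k$. We observe $N$ independent demonstrations of $L$ transitions each. The author $k_i\sim\rho$ of demonstration $i$ is hidden. Its feature vector is the average $\Phi_i=L^{-1}\sum_{t\le L}\phi_t$. The experts' own regret is
$$\eta=\sum_k\rho_k\Big(J(\theta_k)-\mathbb E_{\pi_k}\frac1L\sum_{t\le L}\langle\theta_k,z_t\rangle\Big).$$

The demonstrations have the law of a single *pooled policy* $\bar\pi$, which averages the $\pi_k$ using the posterior of $k$ given the history. Let $\bar b=\mathbb E_{\bar\pi}L^{-1}\sum_{t\le L}b_t$. Concavity of entropy gives
$$\sum_k\rho_kJ(\theta_k)-\mathbb E[\theta_{k_1}\cdot\Phi_1]\le\eta+\bar b. \tag{1}$$

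**Performance metrics.** The normalized Expected Value Difference is
$$\mathrm{EVD}(\theta,\theta')=J(\theta)-\langle\theta,z(\theta')\rangle\in[0,3].$$
An ensemble $\nu$ is a finitely supported distribution on $\Theta$, of any size. Following [20], $\mathrm{GEVD}(\nu)$ is the minimum of $\mathbb E\,\mathrm{EVD}(\theta_k,\theta)$ over couplings of $k\sim\rho$ and $\theta\sim\nu$.

Earlier work [3, 7] scores the reward assigned to each trajectory. Allowing demonstration $i$ to receive a distribution $\nu_i$ of rewards, this per-trajectory metric is
$$\mathrm{PEVD}=\frac1N\sum_i\mathbb E_{\theta\sim\nu_i}\mathrm{EVD}(\theta_{k_i},\theta).$$

The empirical law of $N$ labels has expected total variation distance at most $\frac12\sqrt{K/N}$ from $\rho$. Hence $N^{-1}\sum_i\nu_i$ has expected GEVD at most $\mathbb E\,\mathrm{PEVD}+\frac32\sqrt{K/N}$. For the same reason, replacing an ensemble by $n$ independent draws from it adds at most $\frac32\sqrt{K/n}$ to its expected GEVD.

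**Two standard tools.** After a linear change of coordinates, $\|\phi\|^2\le2d$ on all transitions, and $\mathbb E\phi\phi^\top$ is the identity under some distribution on transitions. Such coordinates can be found in polynomial time [15, 16]. We use them throughout, so $\Theta$ lies in the unit ball.

Next, let $\mathcal K$ be a closed convex subset of a Euclidean unit ball, and let $\|g_j\|\le2\sqrt{2d}$. From any $\vartheta^1\in\mathcal K$, the iterates $\vartheta^{j+1}=\mathrm{Proj}_{\mathcal K}(\vartheta^j+g_j/\sqrt{2dI})$ satisfy [26]
$$\frac1I\sum_{j=1}^I(\vartheta-\vartheta^j)\cdot g_j\le6\sqrt{d/I}\qquad\text{for all }\vartheta\in\mathcal K. \tag{2}$$

## 3 The FraMIIRL Algorithm

Our only assumption concerns the environment and the horizon.

**Assumption 1 (Bounded span).** For some $D\ge1$, we have $\max_sV_\theta(s)-\min_sV_\theta(s)\le D$ for all $\theta\in\Theta$. Also, $L\le1/(1-\gamma)$.

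Longer demonstrations can be truncated. The span is a standard parameter in reinforcement learning [4]. If any state can be reached from any other in expected time $D_0$, then the span is at most $3D_0$, since each step of the journey forfeits at most 3. When $\alpha=0$, it is at most $2D_0$. The experts themselves need not mix.

FraMIIRL takes a behaviour model $\pi$, such as the pooled policy of a fitted mixture, and returns a random reward. Set $\varepsilon=\min\{\frac12,\sqrt\kappa/D\}$, with $\varepsilon_1=1$ and $\varepsilon_t=\varepsilon$ for $t>1$. Define
$$n_t=\sum_{j=t}^L(1-\varepsilon)^{j-t},\qquad \omega_t=\frac{\varepsilon_tn_t}{L}.$$
The $\omega_t$ sum to one, because $\sum_{t\le j}\varepsilon_t(1-\varepsilon)^{j-t}=1$ for each $j$.

First, draw $t\sim\omega$ and simulate $\pi$ up to $s_t$. Second, compute the expected features of the following fragment of behaviour:
$$y_t=\frac1{n_t}\,\mathbb E_\pi\Big[\sum_{j=t}^L(1-\varepsilon)^{j-t}z_j\ \Big|\ \mathcal F_t\Big].$$
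Third, run single-intent apprenticeship learning [1, 21] on this vector. Precisely, let $x$ be the feature part of $y_t$, and run the iteration in (2) on $\Theta$ with $g_j=x-\mu(\vartheta^j)$ and $I=\lceil144d/\kappa\rceil$. Return a uniformly random iterate.

Let $\nu_\pi$ be the law of the returned reward. If $\pi$ is an explicit mixture of stationary policies, dynamic programming computes $y_t$, so each draw takes polynomial time.

### 3.1 Theoretical Analysis

We begin by noting that long fragments are almost achievable by policies.

**Lemma 1.** For every policy, $\theta\in\Theta$, time $t$ and length $n\le L$,
$$\mathbb E\Big[\sum_{j=t}^{t+n-1}\langle\theta,z_j\rangle\ \Big|\ \mathcal F_t\Big]\le nJ(\theta)+2D.$$
For a policy that is optimal from every history, the left side is at least $nJ(\theta)-2D$.

In particular, $|\eta|\le2D/L$ for optimal experts when $\alpha=0$, and for MaxEnt experts when $\alpha>0$.

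Long fragments have a cost: the belief about the intent changes while a fragment runs. The key observation is that a process with speed limit $\varepsilon$ can follow any belief with average error of order $\ln K/(\varepsilon L)$. Refreshing the belief every $1/\varepsilon$ steps would only guarantee the square root of this.

**Lemma 2 (Tracking).** Let $w_1,\dots,w_L$ be a martingale of probability vectors on $[K]$, and let $0<\varepsilon<1$. There are adapted probability vectors $u_t$ such that the process $v_1=u_1$, $v_t=(1-\varepsilon)v_{t-1}+\varepsilon u_t$ satisfies
$$\sum_{t=1}^L\mathbb E\|v_t-w_t\|_1\le\frac{2\ln K}{\varepsilon}.$$

Let $\Psi_K$ be the class of functions
$$\psi(x)=\max_{k\le K}(\vartheta_k\cdot x+c_k),\qquad \vartheta_k\in\Theta,\quad |c_k|\le1.$$
Extend them by $\psi(x,b)=\psi(x)+b$. These are the dual potentials of the transport problem that defines the GEVD. Tracking shows that one ensemble does well against all of them.

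**Lemma 3 (Domination).** For every policy $\pi$ and every $\psi\in\Psi_K$,
$$\mathbb E_{\theta\sim\nu_\pi}\psi(z(\theta))\ \ge\ \mathbb E_\pi\,\psi\Big(\frac1L\sum_{t\le L}z_t\Big)-11\sqrt\kappa .$$

We can now remove the need for a behaviour model. Define a score that uses only the demonstrations, together with its sampling error:
$$\hat S(\nu)=\sup_{\psi\in\Psi_K}\Big\{\frac1N\sum_i\psi(\Phi_i)-\mathbb E_\nu\psi(z(\theta))\Big\},\qquad 
\Delta=\sup_{\psi\in\Psi_K}\Big|\frac1N\sum_i\psi(\Phi_i)-\mathbb E\psi(\Phi_1)\Big|.$$

**Theorem 1.** Under Assumption 1, the following hold with an absolute constant $C$.

(a) Every ensemble satisfies $\mathrm{GEVD}(\nu)\le\eta+\bar b+\hat S(\nu)+\Delta$, and $\mathbb E\Delta\le C\sqrt{Kd\ln(2N)/N}$.

(b) If $\hat\nu$ minimizes $\hat S$ to within $1/N$, then
$$\mathbb E\,\mathrm{GEVD}(\hat\nu)\le\eta+11\sqrt{\frac{D\ln K}{L}}+C\sqrt{\frac{Kd\ln(2N)}{N}}.$$

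Thus the dimension affects how many demonstrations are needed, but not how long they must be. When $\alpha=0$, we have $\bar b=0$, and part (a) certifies the excess GEVD of any ensemble without the true rewards. This addresses one of the limitations of GEVD raised in [20].

We do not know how to minimize $\hat S$ efficiently. However, FraMIIRL efficiently repairs any mixture that already fits the data, whatever the quality of its rewards.

**Corollary 1.** Let $\alpha=0$. If the law of the feature vector under $\pi$ is within total variation distance $\delta$ of its true law, then $\mathrm{GEVD}(\nu_\pi)\le\eta+11\sqrt\kappa+4\delta$.

## 4 A Convex Relaxation of Hard EM

We now give an efficient algorithm that starts from the raw demonstrations. Give each demonstration its own reward, and consider the concave objective
$$\ell(\vartheta_{1:N})=\frac1N\sum_i\big(\vartheta_i\cdot\Phi_i-J(\vartheta_i)\big).$$
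Each summand is the usual single-intent IRL objective. Hard EM tries to maximize $\ell$ over sequences with at most $K$ distinct entries. We relax that constraint.

Fix an integer $q\ge1$. Let $\mathcal K_q$ consist of those $\vartheta_{1:N}\in\Theta^N$ for which there are linear functionals $\tilde E_0,\dots,\tilde E_N$, on polynomials in $x\in\mathbb R^d$ of degree at most $2q$, satisfying:

- (i) $\tilde E_i[1]=1$ for all $i$, and $\tilde E_i[x]=\vartheta_i$ for $i\ge1$;
- (ii) $0\le\tilde E_i[g^2]\le K\tilde E_0[g^2]$ for $i\ge1$ and $\deg g\le q$;
- (iii) $\tilde E_0[(1-(x\cdot\phi)^2)g^2]\ge0$ for every transition and $\deg g\le q-1$.

Intuitively, each demonstration has a distribution of rewards that is dominated by $K$ times a shared distribution. The true assignment $\vartheta_i^*=\theta_{k_i}$ is feasible: take point masses for the $\tilde E_i$, and the uniform distribution on $\theta_1,\dots,\theta_K$ for $\tilde E_0$.

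The algorithm runs the iteration in (2) on $\mathcal K_q$ with
$$g_j=\big(\Phi_i-\mu(\vartheta^j_i)\big)_{i\le N},$$
using the inner product averaged over $i$. It returns the uniform distribution $\nu_i$ on $\vartheta_i^1,\dots,\vartheta_i^I$.

An iteration needs $N$ planning calls and one semidefinite program of size polynomial in $N$, $|\mathcal S|$, $|\mathcal A|$ and $(d+1)^q$. We state the bound for exact solutions of these convex subproblems.

### 4.1 Theoretical Analysis

The regret is controlled by how much the relaxation can overfit. The next lemma bounds its correlation with martingale noise.

**Lemma 4.** Let $\xi=\frac4m\sum_{j=1}^me_j$, where the $e_j$ are martingale differences in the convex hull of the vectors $\pm\phi$. If $\xi_1,\dots,\xi_N$ are independent copies and $N\ge d^{2q}$, then
$$\mathbb E\sup_{\vartheta\in\mathcal K_q}\frac1N\sum_i\vartheta_i\cdot\xi_i\le12\sqrt{qK^{1/q}/m}.$$

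**Theorem 2.** Under Assumption 1, if $N\ge d^{2q}$, then from any feasible initialization,
$$\mathbb E\,\mathrm{PEVD}\le\eta+16\Big(\frac{DqK^{1/q}}{L}\Big)^{1/3}+6\sqrt{d/I}.$$

Already $q=1$ gives a polynomial-time method for $L\gg DK$. Taking $q=\lceil\ln K\rceil$ gives excess $O(\kappa^{1/3})$ with quasi-polynomial time and sample size.

For $\alpha>0$, the soft Bellman equation identifies $\mathrm{EVD}(\theta,\theta')$ with $\alpha$ times the discounted average of $\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)$ along $\pi_{\theta'}$. For MaxEnt experts, Theorem 2 therefore recovers the policy behind a typical demonstration.

## 5 Lower Bounds

Throughout this section, $\alpha=0$ and the features are one-hot.

### 5.1 CorridorWorld

*CorridorWorld* has integer parameters $B,h,n$. Its rooms form a forest with $n$ roots and depth $m=\lceil L/h\rceil$. The agent starts at the entrance of a uniformly random root.

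At each entrance, the agent chooses one of $B$ corridors. Walking a corridor takes $h$ steps, including the choice. It leads to a uniformly random one of that corridor's own $n$ child rooms, or to a random root if the depth is already $m$.

At any time, the agent may instead try to jump to any state. A jump succeeds with probability $2/D$ and otherwise leaves the state unchanged. The diameter is at most $D/2$, so the span is at most $D$.

We place $K-1$ experts with random preferences in this environment. A final expert exactly cancels their biases, so that the pooled data look like a uniform random walk.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $D\ge2$ and $D\ln K\le L\le1/(1-\gamma)$. For each statement below there is a CorridorWorld in which, for every learner and every $N$, some $K$ stationary experts satisfy it.

(a) $\eta=0$ and $\mathbb E\,\mathrm{GEVD}\ge c\sqrt\kappa$.

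(b) $\mathbb E\,\mathrm{PEVD}\ge\eta+c\kappa^{1/3}$.

Together with Theorems 1 and 2, this determines both minimax rates for large $N$, in all three parameters $D,K,L$. It also shows that the freedom to choose the matching makes GEVD strictly easier than the per-trajectory metric.

### 5.2 Computational Limits

A statistical query learner [14] asks for expectations of $[-1,1]$-valued functions of a demonstration. It receives each answer to within a tolerance $\zeta$.

**Theorem 4.** Let $1\le q\le L\le qK^{1/q}/e$ and $n\ge8\ln(8K)$. There is an MDP with $nL$ states, $2L$ actions and $D=2$ with the following property. Every learner making at most $\zeta^2n^{q+1}/4$ queries has expected GEVD at least $1/4$ on some mixture of at most $K$ optimal deterministic experts.

Fix $q$, take $L=\lfloor qK^{1/q}/e\rfloor$, and let $K$ grow. Theorem 1 gives vanishing GEVD on these instances, and so does level $q+1$ of the relaxation. Theorem 4 shows that, for query algorithms, the exponent of the cost must grow linearly in $q$.

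## 6 Related Work

**Multiple-Intent IRL methods.** The EM formulation is due to Babeş-Vroman et al. [3], and a non-parametric one to Choi and Kim [7]. Our metric and motivating question come from Snoswell et al. [20]. Zhu et al. [24] prove identifiability of normalized MaxEnt mixtures with $K$ components from trajectories of length $2K|\mathcal S|-1$. Tran et al. [22] analyse nuclear-norm multi-task IRL with task labels, low-rank logits and a coverage condition. We know of no earlier minimax analysis of GEVD or PEVD.

**Mixtures of Markov chains.** Kausik et al. [13] cluster separated chains from trajectories of length about $K^{3/2}$ times the mixing time. Lee et al. [18] obtain near-optimal clustering error for ergodic chains, governed by a KL separation. These methods need no known dynamics or bound on $D$. Ours do, but they allow overlapping, non-mixing and history-dependent experts, for which clustering can be impossible.

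**Online learning.** Converting features into a mixture of policies by no-regret learning follows Syed and Schapire [21]. Paying a diameter for each change of policy is familiar from online MDPs [5], which use algorithms that rarely switch [2, 9]. Those learners observe rewards and choose their switching times accordingly. Here the rewards are never observed, so one random schedule must serve every possible set of $K$ rewards. Lemma 2 makes this possible. Its update resembles the projection updates of Herbster and Warmuth [11].

**Relaxations and lower bounds.** Convex relaxations of EM and Bregman clustering appear in [6, 10]. Trading the degree of a sum-of-squares proof against a root of $K$ comes from work on separated mixtures [12, 17]. The hiding argument for Theorem 3 is related to Wyner's soft covering [23]. The proof of Theorem 4 adapts the query lower bounds for planted constraint satisfaction [8].

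## 7 Conclusion

We determined how good a reward ensemble can be learned from unlabelled demonstrations. In the worst case, the answer depends only on $D\log K/L$, and separation is unnecessary. A convex relaxation gives global guarantees without a warm start.

Our ensembles may contain more than $K$ rewards. They are guaranteed to have low regret in the given environment, and need not be close to the true parameters. The bounds are uninformative when $D$ is comparable to $L$, as can happen in short goal-reaching tasks. CorridorWorld is exponentially large, so smaller environments may admit better rates. Finally, we have not attained the square-root GEVD rate in polynomial time from raw demonstrations, and this remains open.

## Appendix A: Theoretical Analysis of FraMIIRL – Proofs

**Proof of Lemma 1.** Bellman's inequality gives
$$\mathbb E[\langle\theta,z_j\rangle\mid\mathcal F_j]\le\mathbb E\big[V_\theta(s_j)-V_\theta(s_{j+1})+(1-\gamma)V_\theta(s_{j+1})\mid\mathcal F_j\big],$$
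with equality for an optimal policy. Since $J(\theta)=(1-\gamma)\mathbb E_{p_0}V_\theta$, the last term is within $(1-\gamma)D$ of $J(\theta)$. Sum over $j$. The telescoping part has absolute value at most $D$, and $n(1-\gamma)\le1$. ∎

**Proof of Lemma 2.** Put $u_1=v_1=w_1$. For $t>1$, take the least $\lambda_t$ for which
$$v_{t,k}=\max\{(1-\varepsilon)v_{t-1,k},\ \lambda_tw_{t,k}\}$$
sums to one. The sum is continuous in $\lambda_t$, equals $1-\varepsilon$ at 0, and is at least 1 at 1. Hence $\lambda_t\in(0,1]$.

The vector $u_t=(v_t-(1-\varepsilon)v_{t-1})/\varepsilon$ is a probability vector. It is supported on coordinates where $v_{t,k}=\lambda_tw_{t,k}>0$. Also, $v_t\ge\lambda_tw_t$ gives $\|v_t-w_t\|_1\le2(1-\lambda_t)$.

Almost surely, $w_{t,k}>0$ implies $w_{t-1,k}>0$, and hence $v_{t-1,k}>0$. So the divergences below are finite. Using $\ln x\ge1-1/x$ on the support of $w_t$,
$$\begin{aligned}
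\mathrm{KL}(w_t\|v_{t-1})-\mathrm{KL}(w_t\|v_t)
&\ge1-\sum_kw_{t,k}\,\frac{v_{t,k}-\varepsilon u_{t,k}}{(1-\varepsilon)v_{t,k}}\\
&=1-\frac{1-\varepsilon/\lambda_t}{1-\varepsilon}\ \ge\ \varepsilon(1-\lambda_t).
\end{aligned}$$
The martingale property gives
$$\mathbb E\,\mathrm{KL}(w_t\|v_{t-1})=\mathbb E\,\mathrm{KL}(w_{t-1}\|v_{t-1})+\mathbb E[H(w_{t-1})-H(w_t)].$$
Summing over $t$ and using $\mathrm{KL}(w_1\|v_1)=0$ yields $\varepsilon\sum_{t>1}\mathbb E(1-\lambda_t)\le\ln K$. ∎

**Proof of Lemma 3.** The two expectations differ by at most 3. We may therefore assume $\kappa\le1/4$, so that $\varepsilon=\sqrt\kappa/D$.

*From fragments to rewards.* The weights $(1-\varepsilon)^{j-t}$ decrease from 1, so the weighted sum defining $n_ty_t$ is a convex combination of partial sums. Lemma 1 gives
$$\langle\theta,y_t\rangle\le J(\theta)+2D/n_t\qquad\text{for all }\theta\in\Theta.$$
For the iterates of the third step and any $\theta\in\Theta$,
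$$\langle\theta,y_t-z(\vartheta^j)\rangle=(\theta-\vartheta^j)\cdot g_j+\langle\vartheta^j,y_t\rangle-J(\vartheta^j).$$
By (2), the average over $j$ is at most $\sqrt\kappa/2+2D/n_t$. Apply this to the affine piece of $\psi$ that is active at $y_t$, and average over $t$ and the history. Since $\sum_t\omega_t/n_t\le\varepsilon+1/L$,
$$\mathbb E_{\nu_\pi}\psi(z(\theta))\ge\sum_t\omega_t\,\mathbb E\psi(y_t)-\frac{\sqrt\kappa}2-2D\varepsilon-\frac{2D}L. \tag{3}$$

*From trajectories to fragments.* Let $Z=L^{-1}\sum_tz_t$, and let $k^*$ index a piece of $\psi$ that is active at $Z$. Define
$$w_{t,k}=\Pr(k^*=k\mid\mathcal F_t),\qquad r_{t,k}=\langle\vartheta_k,z_t\rangle+c_k.$$
Since $r_t$ is $\mathcal F_{t+1}$-measurable,
$$\mathbb E\psi(Z)=\frac1L\sum_t\mathbb E[w_{t+1}\cdot r_t].$$

Take $u_t,v_t$ from Lemma 2. Bound the maximum in $\psi(y_t)$ below by its $u_t$-average. Because $u_t$ is $\mathcal F_t$-measurable,
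$$\sum_t\omega_t\,\mathbb E\psi(y_t)\ge\frac1L\sum_{t\le j\le L}\varepsilon_t(1-\varepsilon)^{j-t}\,\mathbb E[u_t\cdot r_j]=\frac1L\sum_j\mathbb E[v_j\cdot r_j].$$

Pinsker's inequality gives
$$\sum_t\mathbb E\|w_{t+1}-w_t\|_1^2\le2\sum_t\mathbb E[H(w_t)-H(w_{t+1})]\le2\ln K.$$
We have $|r_{t,k}-b_t|\le2$, and $b_t$ does not depend on $k$. Lemma 2 and Cauchy–Schwarz now give
$$\mathbb E\psi(Z)-\sum_t\omega_t\,\mathbb E\psi(y_t)\le\frac2L\sum_t\mathbb E\|w_{t+1}-v_t\|_1\le\frac{4\ln K}{\varepsilon L}+2\sqrt{\frac{2\ln K}L}. \tag{4}$$

Finally, $2D/L\le2\kappa/\ln2\le1.5\sqrt\kappa$. The losses in (3) and (4) total at most
$$(0.5+2+1.5+4+2\sqrt2)\sqrt\kappa<11\sqrt\kappa.\qquad∎$$

**Proof of Theorem 1 and Corollary 1.** By linear programming duality,
$$\mathrm{GEVD}(\nu)=\sum_k\rho_kJ(\theta_k)+\max_{c\in\mathbb R^K}\Big\{\rho\cdot c-\mathbb E_\nu\max_k\big(\langle\theta_k,z(\theta)\rangle+c_k\big)\Big\}.$$
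Raising every smaller $c_k$ to $\max_jc_j-2$ leaves the inner maximum unchanged and does not decrease $\rho\cdot c$. Adding a constant to all $c_k$ changes nothing. So we can choose an optimal $c\in[-1,1]^K$.

Let $\psi\in\Psi_K$ have the pieces $(\theta_k,c_k)$. Then $\mathbb E\psi(\Phi_1)\ge\mathbb E[\theta_{k_1}\cdot\Phi_1]+\rho\cdot c$. By (1),
$$\mathrm{GEVD}(\nu)\le\eta+\bar b+\mathbb E\psi(\Phi_1)-\mathbb E_\nu\psi(z(\theta)). \tag{5}$$
This proves the first claim in (a). Since $|\psi(\Phi_1)|\le2$, combining (5) with Lemma 3 also proves Corollary 1.

The parameters of $\Psi_K$ form the unit ball of a norm on $\mathbb R^{K(d+1)}$. This ball has a $1/N$-net of size at most $(3N)^{K(d+1)}$. Moving to the net changes each $\psi(\Phi_i)$ by at most $2/N$. Hoeffding's inequality and a union bound give the stated bound on $\mathbb E\Delta$.

For (b), apply Lemma 3 to $\bar\pi$. It gives $\hat S(\nu_{\bar\pi})\le11\sqrt\kappa-\bar b+\Delta$. Part (a) then yields
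$$\mathrm{GEVD}(\hat\nu)\le\eta+11\sqrt\kappa+2\Delta+1/N.\qquad∎$$

## Appendix B: Theoretical Analysis of the Relaxation – Proofs

We first record two consequences of constraint (iii).

Averaging it over the distribution with identity second moment gives $\tilde E_0[(1-\|x\|^2)g^2]\ge0$. By induction, $\tilde E_0\|x\|^{2j}\le1$ for $j\le q$. With (ii), this makes $\mathcal K_q$ compact. The tensor $\tilde E_0[x^{\otimes2q}]$, viewed as a square matrix, is positive semidefinite with trace at most 1. Its Frobenius norm is therefore at most 1.

Next, let $e=\mathbb E\phi'$ for a random vector $\phi'$ taking values among the $\pm\phi$. Then
$$1-(x\cdot e)^2=\mathbb E[1-(x\cdot\phi')^2]+\mathbb E(x\cdot(\phi'-e))^2.$$
So (iii) also holds with $e$ in place of $\phi$.

**Proof of Lemma 4.** Fix a feasible $\tilde E_0$. Let $A$ be affine in $x$, and let $X=x\cdot e$ with $e$ as above. The remainder formula for linear interpolation at $\pm1$ gives the polynomial identity
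$$\begin{aligned}
&\frac{(A+1)^{2q}+(A-1)^{2q}}2+X\,\frac{(A+1)^{2q}-(A-1)^{2q}}2-(A+X)^{2q}\\
&\qquad=2q(2q-1)(1-X^2)\iint_{s,t\ge0,\ s+t\le1}\big(A+s-t+(1-s-t)X\big)^{2q-2}\,ds\,dt .
\end{aligned}$$
All terms have degree at most $2q$. The integrand is the square of a polynomial of degree at most $q-1$. Hence $\tilde E_0$ of the right side is nonnegative.

Apply this to $e_m,e_{m-1},\dots,e_1$ in turn, conditioning on the earlier increments. The term linear in $X$ has conditional mean zero. Each application therefore replaces one $x\cdot e_j$ by an independent uniform sign $\sigma_j$, without decreasing the expectation. Thus
$$\mathbb E\,\tilde E_0(x\cdot\xi)^{2q}\le(4/m)^{2q}\,\mathbb E\Big(\sum_j\sigma_j\Big)^{2q}\le(4/m)^{2q}(2q-1)!!\,m^q\le(16q/m)^q. \tag{6}$$

We now make this uniform over $\tilde E_0$. Pinelis's inequality [19] states that a Euclidean martingale started at zero, with increment norms at most $a_j$, has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_ja_j^2))$. Here it gives $\Pr(\|\xi\|\ge r)\le2e^{-mr^2/(64d)}$, and so
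$$\mathbb E\|\xi\|^{4q}\le2\,(2q)!\,(64d/m)^{2q}\le(128qd/m)^{2q}.$$
By independence and $N\ge d^{2q}$,
$$\mathbb E\Big\|\frac1N\sum_i\xi_i^{\otimes2q}-\mathbb E\xi^{\otimes2q}\Big\|_F\le(128q/m)^q.$$
Combining this with (6) and the Frobenius bound on $\tilde E_0[x^{\otimes2q}]$,
$$\mathbb E\sup_{\tilde E_0}\frac1N\sum_i\tilde E_0(x\cdot\xi_i)^{2q}\le(144q/m)^q. \tag{7}$$

The difference between $y^{2q}$ and any of its tangent lines is a nonnegative univariate polynomial, hence a sum of squares. Constraints (i) and (ii) therefore imply
$$(\vartheta_i\cdot\xi_i)^{2q}\le\tilde E_i(x\cdot\xi_i)^{2q}\le K\tilde E_0(x\cdot\xi_i)^{2q}.$$
Jensen's inequality and (7) bound the quantity in the lemma by $\big(K(144q/m)^q\big)^{1/(2q)}$. ∎

**Proof of Theorem 2.** For any $\theta^*,\theta\in\Theta$ and any vector $\Phi$,
$$\mathrm{EVD}(\theta^*,\theta)=[\theta\cdot\Phi-J(\theta)]-[\theta^*\cdot\Phi-J(\theta^*)]+(\theta^*-\theta)\cdot(\Phi-\mu(\theta)).$$
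Average this over demonstrations and iterates. Apply (2) with the feasible comparator $\vartheta^*$, and then (1). We obtain
$$\mathbb E\,\mathrm{PEVD}\le\mathbb E\max_{\mathcal K_q}\ell+\eta+\bar b+6\sqrt{d/I}. \tag{8}$$

Split the $L$ steps into $m\le L$ consecutive blocks, each of length at most $2L/m$. Under $\bar\pi$, take the conditional expectation of each block's sum of $z_t$, given the history at its start. Add these vectors and divide by $L$, obtaining $(\tilde\Phi,\tilde b)$.

Then $\mathbb E\tilde b=\bar b$, and $\xi=\Phi-\tilde\Phi$ has the form required by Lemma 4. Applying Lemma 1 to each block gives, simultaneously for all $\theta\in\Theta$,
$$\theta\cdot\Phi-J(\theta)\le\theta\cdot\xi-\tilde b+2Dm/L.$$
Writing $\Lambda=qK^{1/q}$, we deduce
$$\mathbb E\max_{\mathcal K_q}\ell\le12\sqrt{\Lambda/m}-\bar b+2Dm/L.$$
If $D\Lambda\le L$, take $m=\lceil\Lambda^{1/3}(L/D)^{2/3}\rceil\le L$ and substitute in (8). Otherwise the theorem is trivial, since $\mathrm{PEVD}\le3$ and $\eta\ge-3$. ∎

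## Appendix C: Lower Bounds – Proofs

**Proof of Theorem 3.** We draw the experts at random and bound the average loss. Some realization then satisfies the same bound.

*Occupancies.* Fix any policy, and measure shares of time with the weights $(1-\gamma)\gamma^{t-1}$. Call a walking step *direct* if no jump has succeeded since the last random arrival in a room, counting the start as such an arrival. Define:

- $x_0$, the expected share of jump attempts;
- $x(r,a)$, the expected share of direct steps in corridor $a$ of room $r$, with $x(r)=\sum_ax(r,a)$;
- $x_1$, the expected share of the other walking steps.

Each arrival or successful jump accounts for at most $h$ subsequent walking steps. At any time, a random arrival in a given room has probability at most $1/n$. Therefore
$$x_1\le\frac{2h}Dx_0,\qquad x(r)\le\frac hn,\qquad x_0+x_1+\sum_rx(r)=1. \tag{9}$$

*Hidden experts.* Draw independent uniform marks $\beta_k(r)\in[B]$, for every $k<K$ and every room $r$. Let $f:[B]^2\to[0,2]$ have mean 1 in each argument separately, with $\mathbb E_\beta f(a,\beta)^2=1+v$. We will ensure that
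$$vm\le\tfrac1{32}\ln K. \tag{10}$$

Along a path $(r_1,a_1,\dots,r_m,a_m)$, put $W_{k,0}=1$, and let $W_j$ be the average of $W_{k,j}$ over $k<K$. Call $r_j$ *live* if $W_{j-1}<2$, and *dead* otherwise. Set
$$W_{k,j}=\begin{cases}W_{k,j-1}\,f(a_j,\beta_k(r_j))&\text{if }r_j\text{ is live},\\ W_{k,j-1}&\text{otherwise.}\end{cases}$$
Then $W_j<4$ always. Whether a room is live depends only on the marks of its ancestors.

No expert jumps. Expert $k<K$ has weight $1/(4(K-1))$. It chooses corridor $a$ with probability $f(a,\beta_k(r))/B$ in a live room, and uniformly in a dead room. Expert $K$ has weight $3/4$ and zero reward. It chooses $a_j$ with probability
$$\frac{4-W_j}{B(4-W_{j-1})}.$$
These probabilities sum to one. All the policies are stationary, because a room determines its ancestry.

Relative to the uniform walk, the mixture has density
$$\frac14W_m+\frac34\cdot\frac{4-W_m}3=1.$$
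Thus **the data are independent of the marks**.

For a fixed path, reveal the marks room by room. Each $W_{k,j}$ is a martingale, and so is $W_{k,j}W_{k',j}$ for $k\ne k'$. Also $\mathbb EW_{k,m}^2\le(1+v)^m$. By (10) and concavity,
$$\operatorname{Var}W_m\le\frac{K^{1/32}-1}{K-1}\le\frac1{32}.$$
A dead room on the path forces $W_m\ge2$. Chebyshev's inequality therefore gives
$$\Pr(r\text{ is dead})\le1/32\qquad\text{for every room }r. \tag{11}$$

*Part (a).* Take
$$B=1+\lceil100/\sqrt\kappa\rceil,\qquad h=\lfloor(B-1)D/2\rfloor,\qquad f(a,\beta)=\tfrac B{B-1}\mathbf 1[a\ne\beta].$$
Then $v=1/(B-1)$. Condition (10) holds because
$$vm\le\frac{4L}{(B-1)^2D}+\frac1{B-1}\le0.0004\ln K+0.01.$$
For $k<K$, the reward is $-1$ on jump attempts and throughout corridor $\beta_k(r)$ of every live room. It is 0 elsewhere. Every expert always earns its maximum reward, 0, so $\eta=0$.

Fix a policy independently of the marks. Put
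$$Y=\sum_{r\text{ dead}}x(r),\qquad X_k=\sum_{r\text{ live}}\Big(x(r,\beta_k(r))-\frac{x(r)}B\Big).$$
By (9), $\sum_rx(r)\ge1-Bx_0$. The policy's regret for $k<K$ is therefore at least
$$x_0+\sum_{r\text{ live}}x(r,\beta_k(r))\ge\frac{1-Y}B+X_k.$$

By (11), $\Pr(Y>1/2)\le1/16$. Revealing rooms in order of depth expresses $X_k$ as a sum of martingale differences, so $\mathbb EX_k^2\le\sum_rx(r)^2\le h/n$. For $n\ge256B^2Kh$, some $X_k$ is below $-1/(4B)$ with probability at most $1/16$.

Consequently, with probability at least $7/8$, the policy has regret at least $1/(4B)$ for **every** $k<K$. The learned ensemble is independent of the marks, so its expected weight on the exceptional policies is at most $1/8$. Every coupling gives weight $1/4$ to the experts $k<K$. Hence
$$\mathbb E\,\mathrm{GEVD}\ge\Big(\frac14-\frac18\Big)\frac1{4B}\ge\frac{\sqrt\kappa}{32\cdot102}.$$

*Part (b).* Take $B=2$, $\delta=\kappa^{1/3}/10$ and $h=\lfloor D/\delta\rfloor$. Let $f(a,\beta)$ be $1+\delta$ if $a=\beta$, and $1-\delta$ otherwise. Then $v=\delta^2$. Condition (10) holds because
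$$vm\le2\delta^3L/D+\delta^2\le0.002\ln K+0.01.$$
For $k<K$, the reward is $1/2$ in corridor $\beta_k(r)$, $-1/2$ in the other corridor, and $-1$ on jump attempts.

Such an expert has mean reward $\delta/2$ per step in a live room, and 0 in a dead room. Averaged over $k<K$, its density relative to the uniform walk is below 4. By (11), it is in a dead room at any given time with probability at most $1/8$. Its mean reward is thus at least $7\delta/16$.

Now condition on all the data and on $k_i=k<K$. The other demonstrations carry no information about the marks. So the posterior density of the marks is $W_{k,m}$, evaluated on the path of demonstration $i$. Marks off that path remain uniform.

On the path, let $\sigma_j=1$ if $a_j=\beta_k(r_j)$, and $\sigma_j=-1$ otherwise. Its posterior mean is
$$\mathbb E[W_{k,m}\sigma_j]=\mathbb E[W_{k,j}\sigma_j]=\delta\,\mathbb E\big[W_{k,j-1}\mathbf 1[r_j\text{ live}]\big]\in[0,\delta].$$
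The posterior mean walking reward is therefore at most $\delta/2$ in the $m$ visited rooms, and 0 elsewhere. By (9), if $n\ge8mh$, every policy has posterior mean value at most
$$-x_0+\frac\delta2\Big(\frac{2h}Dx_0+\frac{mh}n\Big)\le\frac\delta{16}.$$

The terms $J(\theta_k)$ cancel in $\mathbb E[\mathrm{PEVD}-\eta]$, and expert $K$ contributes zero. Hence
$$\mathbb E[\mathrm{PEVD}-\eta]\ge\frac14\Big(\frac{7\delta}{16}-\frac\delta{16}\Big)=\frac{3\kappa^{1/3}}{320}.\qquad∎$$

**Proof of Theorem 4.** The states are $(j,i)\in[L]\times[n]$, and the actions are $(a,j')\in\{\pm1\}\times[L]$. Action $(a,j')$ leads to $(j',i')$ with $i'$ uniform. The initial state is $(1,i)$ with $i$ uniform. Every state offers the same continuations, so the span is at most 2.

Let $r=\lfloor\log_2K\rfloor$. Choose $v_1,\dots,v_L\in\mathbb F_2^r$ so that any $q$ of them are linearly independent. A greedy choice succeeds, because the number of forbidden vectors at each step is at most
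$$\sum_{j<q}\binom{L-1}j\le\frac12\sum_{j\le q}\binom Lj\le\frac12\Big(\frac{eL}q\Big)^q\le\frac K2<2^r.$$

Draw independent uniform signs $\sigma_{j,i}$. The experts are indexed by $k\in\mathbb F_2^r$ and have equal weights. At $(j,i)$, expert $k$ has reward $a\sigma_{j,i}(-1)^{k\cdot v_j}$. It plays the sign that earns 1, and moves to layer $j+1$ modulo $L$.

Let $U$ be the law of the same walk with independent uniform signs $a_j$. The density of a demonstration relative to $U$ is
$$\mathbb E_k\prod_j\big(1+a_j\sigma_{j,i_j}(-1)^{k\cdot v_j}\big)=\sum_{G\subseteq[L]:\ \sum_{j\in G}v_j=0}\ \prod_{j\in G}a_j\sigma_{j,i_j}.$$
Every nonempty set $G$ in this sum has at least $q+1$ elements.

For a query $g$, let $\hat g_G=\mathbb E_U[g\prod_{j\in G}a_j\mid\text{states}]$. Distinct pairs $(G,i_G)$ give orthonormal monomials in $\sigma$. Summing over the nonempty sets above,
$$\mathbb E_\sigma\big(\mathbb E[g\mid\sigma]-\mathbb E_Ug\big)^2=\sum_Gn^{-|G|}\,\mathbb E_U\big(\mathbb E_U[\hat g_G\mid i_G]\big)^2\le n^{-q-1},$$
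by Jensen's inequality and Parseval's identity.

Fix the learner's randomness, and answer every query using $U$. By Chebyshev's inequality and a union bound, all these answers are valid with probability at least $3/4$. The resulting ensemble $\nu_0$ is independent of $\sigma$.

Under a fixed policy, each state has normalized occupancy at most $1/n$. The policy's value for expert $k$ is therefore a linear form in $\sigma$ whose squared coefficients sum to at most $1/n$. By Hoeffding's inequality, it exceeds $1/2$ for some $k$ with probability at most $Ke^{-n/8}\le1/8$. So the expected weight of such policies in $\nu_0$ is at most $1/8$. Every other policy has regret at least $1/2$ for every expert. The expected GEVD is thus at least
$$\frac12\Big(\frac34-\frac18\Big)>\frac14.\qquad∎$$
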